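\documentclass[onecolumn,12pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem*{hypothesis}{Small-Set Expansion Hypothesis}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Shrinking the Exploration Set in Causal Bayesian Optimization: An Exact Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal Bayesian optimization must decide which variables to manipulate as well as what values to give them. If any $k$ of $m$ variables may be set together, there are too many candidates to list, and the optimizer has to work with a shortlist called the exploration set. Sharing information across interventions makes a long list cheaper to learn, but not cheaper to search. We ask how much must be lost when the shortlist is built in polynomial time. We answer this for linear Gaussian causal models with coefficients of either sign and centered intervention ranges. The answer depends on one number, the spillover $B$: the largest shift that an intervention can induce in a manipulable variable, relative to that variable's own range. The objective is not submodular, and greedy selection can lose a factor of order $k$. Nevertheless, a backward threshold rule secures a $1/(2B+1)$ share of the optimum, up to an arbitrarily small loss when $B<1$. Under the Small-Set Expansion Hypothesis, guaranteeing any larger share is NP-hard, for every $B>0$. In particular, the threshold is exactly one third when interventions keep all manipulable means in range. We also determine the exact benefit of a larger budget, and prove NP-hardness results that need no such hypothesis. The basic rule can be run on the real system from a causal order and noisy readings of the target alone.
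\end{abstract}

\section{Introduction}

Bayesian optimization searches for good settings of a system when each trial is costly. In causal Bayesian optimization (CBO), a trial is an intervention, and the optimizer chooses both the variables to be set and their values \cite{aglietti}. The sets of variables that it is willing to consider form its exploration set $\cE$.

Javidian \cite{javidian} recently coupled the responses of all sets in $\cE$ through shared structural parameters. The resulting regret bound has three terms. Two are statistical and are controlled by the number of parameters. The third is $T\epsilon_{\cE}$, where $T$ is the horizon and $\epsilon_{\cE}$ is the value lost by searching only in $\cE$. That paper reports its clearest gains when the target's parents cannot be manipulated and $\cE$ contains every set of ancestors up to a size cap $k$.

This leaves a tension. Taking all capped sets removes the third term, but the running time grows with the list, which has at least $\binom mk$ entries. Taking fewer sets costs $\epsilon_{\cE}$ in every round. We therefore ask: \emph{how small can $\epsilon_{\cE}$ be made by an exploration set built in polynomial time?}

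Let $f_k^\star$ be the best value under the cap, and let $B$ bound the spillover (Assumption~\ref{ass:spill}). Under the Small-Set Expansion Hypothesis (SSEH) and $\mathrm P\ne\mathrm{NP}$, the worst-case answer is
\[
\epsilon_{\cE}=\frac{2B}{2B+1}\,f_k^\star .
\]
It does not involve the depth of the graph, its degrees, the cap, or the number of parameters. The paper makes four contributions.
\begin{enumerate}
\item We approximate $f_k^\star$ within the factor $2B+1$ when $B\ge1$, using an exploration set with two members (Theorem~\ref{thm:sweep}). When $B<1$ we come arbitrarily close to this factor (Theorem~\ref{thm:soft}).
\item We show that no smaller factor is possible under SSEH (Theorem~\ref{thm:tight}). More generally, against the best intervention on $\beta k$ variables, $0<\beta\le1$, the threshold is $\max\{1,B+\beta(1+B)\}$.
\item Without SSEH, we show that every factor below $B+1$ is NP-hard, and that the threshold of the uncapped problem is exactly $\max\{1,B\}$ (Theorem~\ref{thm:np}).
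\item For $B\ge1$, we attain the factor $2B+1$, up to an additive $\epsilon$, from $\widetilde O(mk^2/\epsilon^2)$ noisy evaluations of the target (Proposition~\ref{prop:noisy}). No effect needs to be identifiable from observational data.
\end{enumerate}

\section{Related Work}

\noindent\textbf{Causal Bayesian optimization and causal bandits.}
Minimal and possibly-optimal intervention sets prune the search using the graph \cite{lee18,lee19,aglietti}, but the surviving family can be exponentially large. A recent survey lists scalability among the open problems of CBO \cite{survey}. Feng and Chen \cite{feng} bound the regret of capped interventions in binary models with full feedback. Var{\i}c{\i} et al.\ \cite{varici} and Yan and Tajer \cite{yan} treat soft interventions in linear models, and the latter identify the search over subsets as a computational bottleneck. These works do not determine how well that search can be approximated.

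\noindent\textbf{Influence and opinion maximization.}
With nonnegative coefficients and $B\le1$, our problem is weighted influence maximization in the linear threshold model. Its objective is submodular, so greedy selection achieves the factor $e/(e-1)$ \cite{kkt}. Related guarantees hold for fixing opinions in a network \cite{gionis,yi}. For signed networks, Li et al.\ \cite{li} and Zhou et al.\ \cite{zhou} optimize initial or internal opinions. Such changes cut no edges, so their effects simply add. A hard intervention also blocks paths, and with signed coefficients this destroys diminishing returns. Section~\ref{sec:examples} gives an instance whose submodularity ratio \cite{das} is zero.

\noindent\textbf{Hardness of approximation.}
We use smooth Label Cover \cite{khot} with standard Fourier decoding \cite{hastad}. SSEH is due to Raghavendra and Steurer \cite{rs}. It implies the Unique Games Conjecture, a proof of which has been announced \cite{ugc}, but we know of no converse. Lemma~\ref{lem:sampler} borrows permuted and partly resampled tuples from \cite{rs,rst}, and the link between expansion and fourth moments from \cite{barak}.

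\noindent\textbf{Position of this work.}
To our knowledge, this is the first constant-factor guarantee for capped hard interventions with signed coefficients, and the first matching lower bound. Our basic identity is an adjoint calculation, analogous to the performance difference lemma \cite{kakade}. Selecting by a threshold in one pass is familiar from streaming submodular maximization \cite{sieve}. The new point on the algorithmic side is that the reverse causal order and the free choice of sign can replace submodularity.

\section{Exploration Sets from Backward Sweeps}

\subsection{Motivation}

The optimal ECOLI70 sets reported in \cite{javidian} for caps $2$, $3$ and $5$ are nested, which suggests adding the most useful variable at each step. The danger is that a later choice can block the paths that made an earlier choice useful. If variables are visited from the target backward, this never happens, because an intervention upstream does not change the effect of one downstream. We will show that the effects recorded during such a pass also bound the value of every intervention that was not examined.

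\subsection{Setup}

Consider an acyclic linear structural equation model $V=W^\top V+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\Omega)$. The covariance $\Omega$ is arbitrary, so hidden confounding is allowed. The target $Y$ is not manipulable. The manipulable variables are $V_1,\dots,V_m$, listed in causal order. A \emph{query} $z=(S,x)$ consists of a set $S\subseteq[m]$ and admissible values $x$ for its variables. Its response is
\[
f(z)=\E[Y\mid do(V_S=x)].
\]
Since $\E Y=0$, this is the improvement over doing nothing. Write
\[
F(S)=\max_x f(S,x),\qquad f_k^\star=\max_{|S|\le k}F(S),\qquad f_{\cE}^\star=\max_{S\in\cE}F(S).
\]
For a family $\cE$ of sets of size at most $k$, the exploration-set error is $\epsilon_{\cE}=f_k^\star-f^\star_{\cE}$.

Let $A_{ij}$ be the sum of the coefficient products over the directed paths from $V_i$ to $V_j$ that have no manipulable interior vertex. Define $b_i$ in the same way for paths from $V_i$ to $Y$. Let $\mu_j$ be the mean of $V_j$ under $z$. Substituting out the other variables and taking expectations gives
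\begin{equation}\label{eq:means}
\nu_j=\sum_{i<j}A_{ij}\mu_i,\qquad
\mu_j=\begin{cases}x_j,&j\in S,\\ \nu_j,&j\notin S,\end{cases}\qquad
f(z)=\sum_j b_j\mu_j .
\end{equation}
Here $\nu_j$ is the mean that the mechanism of $V_j$ would produce if it were left alone. Every strictly upper triangular $A$ and every $b$ arise from some model. By inserting one non-manipulable variable before $Y$, we may even take $Y$ to have no manipulable parent. All our lower bounds therefore hold in the no-parent regime of \cite{javidian}.

In this section the input is a rational pair $(A,b)$ and a cap $1\le k\le m$. Unknown coefficients are treated in Section~\ref{sec:alg}. Fix a rational $\beta\in(0,1]$ and put $\ell=\lfloor\beta k\rfloor$. An algorithm \emph{achieves the factor} $\rho'\ge1$ if it always returns a query $z$ on at most $k$ variables with $f_\ell^\star\le\rho'f(z)$. The main case is $\beta=1$.

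\subsection{Assumptions}

\begin{assumption}[Centered ranges]\label{ass:range}
The range of each manipulable variable is an interval centered at its observational mean. After rescaling, every range is $[-1,1]$.
\end{assumption}

\textbf{Role of Assumption~\ref{ass:range}.}
The optimizer can push each variable in either direction, so maximization and minimization are equivalent. This assumption is in force throughout, except in Proposition~\ref{prop:oneside}, which shows that it cannot simply be dropped.

\begin{assumption}[Bounded spillover]\label{ass:spill}
The spillover of a query is $B(z)=\max_j|\nu_j|$. There is a fixed rational $B>0$ such that $B(z)\le B$ for all queries, of any size.
\end{assumption}

\textbf{Role of Assumption~\ref{ass:spill}.}
The case $B=1$ says that no intervention drives the mean of a manipulable variable out of its range. For $B\le1$, the assumption is equivalent to $\sum_i|A_{ij}|\le B$ for all $j$. Necessity follows by intervening on all variables, and sufficiency by induction in \eqref{eq:means}. We write
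\[
\rho(B,\beta)=\max\{1,\;B+\beta(1+B)\},\qquad\text{so that}\qquad\rho(B,1)=2B+1 .
\]

\subsection{A transfer identity across intervention sets}

For $q\in[0,1]^m$, define sensitivities $u_m,\dots,u_1$ by
\begin{equation}\label{eq:u}
u_i=b_i+\sum_{j>i}A_{ij}(1-q_j)u_j .
\end{equation}
When $q$ is the indicator vector of $S$, we write $u^S$. Note that $u_j^S$ depends only on $S\cap\{j+1,\dots,m\}$.

\begin{lemma}[Transfer identity]\label{lem:transfer}
For every $q\in[0,1]^m$ and every query $z'=(S',x')$, with means $\mu,\nu$ given by \eqref{eq:means},
\begin{equation}\label{eq:transfer}
f(z')=\sum_j u_j\bigl(\mu_j-(1-q_j)\nu_j\bigr).
\end{equation}
If $B(z')\le B$, the $j$th term is at most
\begin{equation}\label{eq:terms}
Bq_j|u_j|\quad\text{for }j\notin S',\qquad
q_j|u_j|+(1+B)(1-q_j)|u_j|\quad\text{for }j\in S' .
\end{equation}
\end{lemma}

\begin{proof}
Multiply \eqref{eq:u} by $\mu_i$ and sum over $i$. This gives $\sum_iu_i\mu_i=f(z')+\sum_j(1-q_j)u_j\nu_j$, which is \eqref{eq:transfer}. If $j\notin S'$, then $\mu_j=\nu_j$ and the term equals $q_ju_j\nu_j$. If $j\in S'$, then $|\mu_j|\le1$ and the term is at most $|u_j|(1+B(1-q_j))$.
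\end{proof}

Taking $q$ to be the indicator of $S$ and $S'=S$ gives
\begin{equation}\label{eq:F}
f(S,x)=\sum_{j\in S}u_j^Sx_j,\qquad F(S)=\sum_{j\in S}|u_j^S| .
\end{equation}
Thus $F$ is easy to evaluate, and building a good exploration set in polynomial time is equivalent to finding one good query. For any query $z'=(S',x')$ with $B(z')\le B$, summing \eqref{eq:terms} gives
\begin{equation}\label{eq:cert}
f(z')\le\max\{1,B\}\,F(S)+(1+B)\,|S'|\max_{j\notin S}|u_j^S| ,
\end{equation}
where an empty maximum is zero.

\subsection{An exploration set with two members}

The \emph{sweep} at threshold $\lambda\ge0$ starts with $S=\emptyset$ and visits $j=m,\dots,1$. It adds $j$ to $S$ whenever $|S|<k$ and $|u_j^S|\ge\lambda$. It is \emph{full} if it ends with $|S|=k$.

\begin{theorem}[Two sets suffice]\label{thm:sweep}
For any $(A,b)$ and $k$, one can compute in polynomial time a family $\cE=\{S^-,S^+\}$ of sets of size at most $k$ such that every query $z'=(S',x')$ satisfies
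\[
f(z')\le\Bigl(\max\{1,B(z')\}+(1+B(z'))\frac{|S'|}{k}\Bigr)f_{\cE}^\star .
\]
In particular, under Assumption~\ref{ass:spill} with $B\ge1$, the factor $\rho(B,\beta)$ is achievable. The algorithm does not need to know $B$ or $\beta$.
\end{theorem}

\begin{proof}
The sensitivity tested at $j$ does not change during the rest of the sweep. Hence a full sweep has $F(S)\ge k\lambda$, and a sweep that is not full has $|u_j^S|<\lambda$ for all $j\notin S$.

Each $u_j^S$ is a sum of at most $2^m$ products of at most $m$ input entries. We can therefore compute integers $Q,H$ of polynomial bit length such that every $u_j^S$ is a multiple of $1/Q$ and $|u_j^S|<H$. The sweep at $0$ is full, and the sweep at $H$ is empty. Bisect over the multiples of $1/Q$, always keeping a full sweep at the lower endpoint and a non-full sweep at the upper endpoint. This requires no monotonicity in $\lambda$.

We end with a full set $S^-$ at some $\lambda$ and a non-full set $S^+$ at $\lambda+1/Q$. Then
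\[
\max_{j\notin S^+}|u_j^{S^+}|\le\lambda\le F(S^-)/k .
\]
Substituting this into \eqref{eq:cert}, with $S=S^+$ and $B=B(z')$, proves the claim.
\end{proof}

\subsection{Weak spillover}

For $B<1$ and $\beta=1$, Theorem~\ref{thm:sweep} gives only the factor $B+2$. A fractional sweep does better.

\begin{theorem}[Fractional sweep]\label{thm:soft}
Suppose Assumption~\ref{ass:spill} holds with $B\le1$, and fix a rational $\eta\in(0,1/4)$. In deterministic polynomial time one can find a query $z$ on at most $k$ variables with
\[
f(z)\ge(1-4\eta)\,f_\ell^\star/\rho(B,\beta).
\]
\end{theorem}

\begin{proof}
Write $\rho=\rho(B,\beta)$. If $k<16/\eta^2$, enumerate all sets of size at most $k$. If $\ell=0$ or $b=0$, return the empty query. Otherwise
\[
0<f_1^\star=\max_j|u_j^\emptyset|\le f_\ell^\star,
\]
since $u_j^\emptyset=b_j$ at the last index with $b_j\ne0$.

\emph{Step 1: a fractional solution.} For $\lambda>0$, compute $u_j$ by \eqref{eq:u} for $j=m,\dots,1$. At each step let $q_j$ be the number $(1+1/\eta)(1-\lambda/|u_j|)$ clipped to $[0,1]$, with $q_j=0$ if $u_j=0$. Then
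\begin{equation}\label{eq:band}
q_j>0\ \Rightarrow\ |u_j|>\lambda,\qquad q_j<1\ \Rightarrow\ |u_j|<(1+\eta)\lambda .
\end{equation}
The quantity passed upstream is
\[
(1-q_j)u_j=\sgn(u_j)\min\bigl\{|u_j|,\ \eta^{-1}\bigl((1+\eta)\lambda-|u_j|\bigr)_+\bigr\}.
\]
It is continuous and piecewise linear in $(u_j,\lambda)$, with slopes at most $2/\eta$. So $u$ and $q$ are computable exactly in polynomial time. Moreover, with $\lambda_0=\eta f_1^\star/(4m)$, the function $K(\lambda)=\sum_jq_j$ is Lipschitz on $[\lambda_0,f_1^\star]$ with a constant of polynomial bit length. Backward induction gives $K(f_1^\star)=0$.

If $K(\lambda_0)\le(1-\eta)k$, take $\lambda=\lambda_0$ (case I). Otherwise, polynomially many bisection steps find $\lambda$ with
\[
(1-2\eta)k\le K(\lambda)\le(1-\eta)k\qquad\text{(case II)}.
\]

\emph{Step 2: its value.} Put $K=K(\lambda)$ and $\Phi=\sum_jq_j|u_j|$. By \eqref{eq:band}, each $q_j(|u_j|-\lambda)$ is nonnegative, so $\Phi\ge\lambda K$. Apply Lemma~\ref{lem:transfer} to a query $(S',x')$ attaining $f_\ell^\star$. By \eqref{eq:terms}, \eqref{eq:band} and $B\le1$, the $j$th term exceeds $q_j(|u_j|-\lambda)$ by at most $B\lambda q_j$ if $j\notin S'$, and by at most $(1+B)(1+\eta)\lambda$ if $j\in S'$. Therefore
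\[
f_\ell^\star\le(\Phi-\lambda K)+B\lambda K+(1+B)(1+\eta)\lambda\ell .
\]
In case I the last term is at most $\eta f_\ell^\star$. Hence $\Phi\ge(1-\eta)f_\ell^\star$, and also $\lambda k\le\eta f_1^\star/4\le\Phi$. In case II we have $\ell\le\beta K/(1-2\eta)$. Hence $f_\ell^\star\le\frac{1+\eta}{1-2\eta}\rho\Phi$, and also $\lambda k\le2\lambda K\le2\Phi$. In both cases,
\begin{equation}\label{eq:frac}
\Phi\ge(1-3\eta)f_\ell^\star/\rho,\qquad \lambda k\le2\Phi .
\end{equation}

\emph{Step 3: rounding.} Keep $u$ and $q$ fixed. Choose $\xi_j\in\{0,1\}$ in the forward order $j=1,\dots,m$, and intervene with $x_j=\sgn u_j$ when $\xi_j=1$. At step $j$, the earlier choices determine $\nu_j$. Put
\[
w_j=|u_j|-u_j\nu_j,\qquad\Delta_j=\sum_{i\le j}(\xi_i-q_i),\qquad\theta=\frac{8\lambda}{\eta k}.
\]
If $q_j\in\{0,1\}$, set $\xi_j=q_j$. Otherwise set $\xi_j=1$ exactly when $w_j>\theta\Delta_{j-1}$.

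The sequence $\Delta$ can increase only at a fractional index with $\theta\Delta_{j-1}<w_j$. At such an index $w_j\le2|u_j|\le4\lambda$. Thus $\Delta_m\le\eta k/2+1\le\eta k$, and the query $z$ uses $K+\Delta_m\le k$ variables.

By \eqref{eq:transfer}, $f(z)=\Phi+\sum_j(\xi_j-q_j)w_j$. The rounding rule gives
\[
(\xi_j-q_j)w_j\ge\theta(\xi_j-q_j)\Delta_{j-1}
=\frac\theta2\bigl(\Delta_j^2-\Delta_{j-1}^2-(\xi_j-q_j)^2\bigr).
\]
Since $\sum_j(\xi_j-q_j)^2\le\sum_j(\xi_j+q_j)\le2k$, summing yields
\[
f(z)\ge\Phi-\theta k\ge\Bigl(1-\frac{16}{\eta k}\Bigr)\Phi\ge(1-\eta)\Phi .
\]
Together with \eqref{eq:frac}, this proves the theorem.
\end{proof}

\subsection{NP-hardness}

In the reductions we specify a model by its mean equations \eqref{eq:means}. We use the name of a variable for its mean, and write $\nu(\cdot)$ for the output of its mechanism. A \emph{root} has $\nu=0$, so its mean always lies in $[-1,1]$. Isolated roots are added if needed to ensure $k\le m$.

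A Label Cover instance is a bipartite multigraph on $\mathcal L\cup\mathcal R$, regular on the side $\mathcal L$, with a map $\pi_e:[a]\to\{0,1\}^d$ on each edge $e$. Labels $\alpha_c\in[a]$ and $\omega_v\in\{0,1\}^d$ satisfy the edge $e=(c,v)$ if $\pi_e(\alpha_c)=\omega_v$. The value $\mathrm{val}$ is the largest fraction of edges that one labeling can satisfy. The instance is \emph{$\gamma$-smooth} if, for each $c\in\mathcal L$ and $\alpha\ne\alpha'$, at most a $\gamma$ fraction of the edges at $c$ have $\pi_e(\alpha)=\pi_e(\alpha')$.

\begin{fact}[\cite{almss,raz,khot}]\label{fact:lc}
For every $\gamma\in(0,1)$ there are constants $a,d$ such that it is NP-hard to distinguish $\gamma$-smooth instances with $\mathrm{val}=1$ from those with $\mathrm{val}\le\gamma^3$.
\end{fact}

Introduce roots $X_{v,y}$ for $v\in\mathcal R$ and $y\in\{0,1\}^d$. With uniform averages, define the linear forms
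\[
\widehat X_v(\omega)=\E_y\bigl[(-1)^{\omega\cdot y}X_{v,y}\bigr],\qquad
g_{c,\alpha}=\E_{e=(c,v)}\bigl[\widehat X_v(\pi_e(\alpha))\bigr].
\]
If $\mathrm{val}=1$, a satisfying labeling gives the setting $X_{v,y}=(-1)^{\omega_v\cdot y}$, under which $g_{c,\alpha_c}=1$ for all $c$. We call this the \emph{honest setting}.

\begin{lemma}[Decoding]\label{lem:decode}
For a $\gamma$-smooth instance and any $X$ with entries in $[-1,1]$:
\begin{enumerate}
\item[(i)] $|g_{c,\alpha}|\le1$ and $|g_{c,\alpha}-g_{c,\alpha'}|\le1$;
\item[(ii)] $\E_c\max_\alpha|g_{c,\alpha}|\le\sqrt{\mathrm{val}}$;
\item[(iii)] for each $c$, at most $1/\gamma$ labels have $|g_{c,\alpha}|>2\sqrt\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because characters have modulus one, and two characters either coincide or differ on exactly half of their inputs.

For (ii), give $c$ a maximizing label $\alpha_c$. By Parseval's identity, we can give $v$ a random label that equals each $\omega$ with probability at least $\widehat X_v(\omega)^2$. Hence
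\[
\mathrm{val}\ge\E_c\E_{e=(c,v)}\widehat X_v(\pi_e(\alpha_c))^2\ge\bigl(\E_c|g_{c,\alpha_c}|\bigr)^2 .
\]

For (iii), suppose there are $n$ such labels, and let $s_\alpha=\sgn g_{c,\alpha}$. Summing over these labels and using Cauchy--Schwarz and smoothness,
\[
2\sqrt\gamma\,n\le\E_{e,y}\Bigl[X_{v,y}\sum_\alpha s_\alpha(-1)^{\pi_e(\alpha)\cdot y}\Bigr]\le\sqrt{n+\gamma n^2}.
\]
Thus $n\le1/(3\gamma)$.
\end{proof}

The next construction is a signal that can be raised noticeably above $1$ only by solving a hard problem.

\begin{lemma}[Hidden amplifier]\label{lem:amp}
Fix $B>1$, $\epsilon>0$, and a language in NP. Given an input string, one can build in polynomial time a system satisfying Assumption~\ref{ass:spill} and a linear form $R$ in its means, with $|R|\le B$ under every query. If the string is in the language, some query gives $R=B$. Otherwise every query gives $|R|\le1+\epsilon$.
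\end{lemma}

\begin{proof}
Reduce to Fact~\ref{fact:lc} with $(B-1)\gamma^{3/2}\le\epsilon$. Besides the roots $X$, take a chain of manipulable variables $C_{c,1},\dots,C_{c,a}$ for each $c\in\mathcal L$. Define the linear forms $D_{c,0}=0$ and $D_{c,\alpha}=C_{c,\alpha}+(B-1)g_{c,\alpha}$, and set
\[
\nu(C_{c,\alpha})=D_{c,\alpha-1}-(B-1)g_{c,\alpha},\qquad R=\E_cD_{c,a}.
\]
If $C_{c,\alpha}$ is left alone, then $D_{c,\alpha}=D_{c,\alpha-1}$. If it is set to $x$, then $D_{c,\alpha}=x+(B-1)g_{c,\alpha}$. So each $D_{c,\alpha}$ is either $0$ or of the form $x+(B-1)g_{c,\alpha'}$ with $|x|\le1$. Lemma~\ref{lem:decode}(i) now gives $|\nu(C_{c,\alpha})|\le B$ and $|R|\le B$.

If $\mathrm{val}=1$, use the honest setting, set each $C_{c,\alpha_c}$ to $1$, and leave the rest alone. Then $R=B$. If $\mathrm{val}\le\gamma^3$, Lemma~\ref{lem:decode}(ii) gives $|R|\le1+(B-1)\gamma^{3/2}$.
\end{proof}

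\begin{theorem}[NP-hardness]\label{thm:np}
Let $\beta=1$, and consider models satisfying Assumption~\ref{ass:spill}.
\begin{enumerate}
\item[(a)] Without a cap, that is, for $k=m$, the set $[m]$ achieves the factor $\max\{1,B\}$. For $B>1$, achieving any smaller constant factor is NP-hard.
\item[(b)] With a cap, achieving any constant factor below $B+1$ is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply \eqref{eq:cert} with $S=[m]$, and apply Lemma~\ref{lem:amp} with $f=R$.

For (b), let $n_0$ be the number of roots $X$, and put $N=\lceil n_0/\gamma\rceil$ and $k=n_0+N|\mathcal L|$. For each pair $(c,\alpha)$, add $N$ manipulable variables $Z$ with $\nu(Z)=-Bg_{c,\alpha}$. Assumption~\ref{ass:spill} holds. Define
\[
f=\frac1k\sum_Z\bigl(Z-\nu(Z)\bigr).
\]
This is a linear form in the means, to which only the intervened variables $Z$ contribute.

If $\mathrm{val}=1$, use the honest setting and set to $1$ all $Z$ that belong to the pairs $(c,\alpha_c)$. Then $f=(1+B)N|\mathcal L|/k\ge(1+B)/(1+\gamma)$.

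Suppose $\mathrm{val}\le\gamma^3$. Each intervened $Z$ contributes at most $(1+B|g_{c,\alpha}|)/k$. Among these variables, the values $|g_{c,\alpha}|$ that are at most $2\sqrt\gamma$ sum to at most $2k\sqrt\gamma$. By Lemma~\ref{lem:decode}(ii) and (iii), the others sum to at most $(N/\gamma)|\mathcal L|\gamma^{3/2}\le k\sqrt\gamma$. Hence $f_k^\star\le1+3B\sqrt\gamma$. Taking $\gamma$ small completes the proof.
\end{proof}

\subsection{Tight hardness}

For a regular graph on $n$ vertices with random-walk matrix $P$, and a vertex set $\Gamma$, write $P(\Gamma)=\sum_{v,w\in\Gamma}P_{vw}$.

\begin{hypothesis}[\cite{rs,rst}]
For every $\eta\in(0,1/2)$ there is $\delta>0$ such that, given a regular graph and $s=\delta n$, it is NP-hard to distinguish the following cases. Yes: some set $\Gamma$ of $s$ vertices has $P(\Gamma)\ge(1-\eta)s$. No: every such set has $P(\Gamma)\le\eta s$.
\end{hypothesis}

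We may assume $s\ge2$. We may also assume $\delta\le2\eta$, since a random set of $s$ vertices has $\E P(\Gamma)\ge\delta s/2$, and otherwise there are no No instances. In the No case, for every integer $M\ge1$,
\begin{equation}\label{eq:mixed}
y^\top Py'\le8\eta M^2s\qquad\text{for all }y,y'\in[0,1]^n\text{ with }\|y\|_1,\|y'\|_1\le Ms .
\end{equation}
To see this, note that by bilinearity it suffices to treat indicator vectors. Take a set $\Gamma$ containing both supports, with $s\le|\Gamma|\le2Ms$. A random $s$-element subset of $\Gamma$ contains any one or two given vertices of $\Gamma$ with probability at least $s(s-1)/|\Gamma|^2\ge1/(8M^2)$. Hence $P(\Gamma)\le8M^2\eta s$.

We first turn the hypothesis into a statement about averages. It is hard to tell whether almost all rows of a stochastic matrix estimate the mean of every bounded vector.

\begin{lemma}[Sampling gap]\label{lem:sampler}
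Assume SSEH. For every $\epsilon\in(0,1/4]$ there is $\kappa>0$ such that the following problem is NP-hard. Given a rational row-stochastic matrix $\Pi$ with rows $\mathcal I$ and columns $\mathcal J$, where $\kappa|\mathcal I|$ is an integer, distinguish these cases.
\begin{itemize}
\item Yes: there are a set $J$ of at most $\epsilon|\mathcal J|$ columns and a set $I$ of $\kappa|\mathcal I|$ rows such that $\E_{i\in I}\sum_{j\in J}\Pi_{ij}\ge1-\epsilon$.
\item No: for every $\phi\in[-1,1]^{\mathcal J}$, with average $\bar\phi$, and every $\psi\in[0,1]^{\mathcal I}$,
\begin{equation}\label{eq:no}
\E_{i\in\mathcal I}\bigl[\psi_i\,|(\Pi\phi)_i-\bar\phi|\bigr]\le\epsilon\max\{\kappa,\E_i\psi_i\}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $M$ be a large integer, and apply the hypothesis with $\eta=M^{-5}/256$. Put
\[
t=\lfloor1/(M^3\delta)\rfloor,\qquad r=M^2t,\qquad\kappa=1-(1-\delta)^t .
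\]
Since $\delta\le2\eta$, we have $M^{-3}/2\le t\delta\le M^{-3}$ and $\kappa\ge t\delta/2\ge M^{-3}/4$.

The rows are the $t$-tuples of vertices, and the columns are the $r$-tuples. From a row $(v_1,\dots,v_t)$, take one independent random-walk step in each coordinate, append $r-t$ independent uniform vertices, and permute the result uniformly. Let $\Pi$ be the matrix of this procedure. It has polynomial size, because $r$ is a constant.

\emph{Yes case.} Let $I$ and $J$ consist of the tuples that meet $\Gamma$. Their fractions are $\kappa$ and at most $r\delta\le1/M$, respectively. In a uniform row of $I$, the first coordinate lying in $\Gamma$ is uniform on $\Gamma$. Its step stays in $\Gamma$ with probability at least $1-\eta$.

\emph{No case.} By rescaling $\psi$, assume $\E\psi\le\kappa$. Symmetrizing $\phi$ changes neither $\Pi\phi$ nor $\bar\phi$, so assume that $\phi$ is symmetric. Its Hoeffding decomposition is
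\[
\phi(w)=\sum_{E\subseteq[r]}\phi^{(|E|)}(w_E),\qquad\sum_j\binom rj\|\phi^{(j)}\|_2^2\le1 .
\]
Here $\phi^{(0)}=\bar\phi$, every other $\phi^{(j)}$ has mean zero in each argument, and norms refer to the uniform probability measure. Averaging over the appended vertices gives
\[
(\Pi\phi)(v)=\sum_{E\subseteq[t]}\bigl(P^{\otimes|E|}\phi^{(|E|)}\bigr)(v_E)=\bar\phi+\Lambda_1+\Lambda_2,
\]
where $\Lambda_1$ collects the terms with $|E|=1$ and $\Lambda_2$ those with $|E|\ge2$. Since $P$ is doubly stochastic, it is a contraction and the terms remain orthogonal. Using $\binom tj\le(t/r)^j\binom rj$, we obtain
\[
\E\Lambda_2^2\le(t/r)^2=M^{-4}.
\]

Next, let $\chi=\phi^{(1)}$ and $h=P\chi$, so that $\Lambda_1=\sum_{i\le t}h(v_i)$. We have $|h|,|\chi|\le2$, $\E h=0$, and $\E h^2\le\E\chi^2\le1/r$. The vectors $h^2/4$ and $\chi^2/4$ lie in $[0,1]^n$ and have sums at most $n/(4r)\le Ms$. So \eqref{eq:mixed} gives
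\[
\E\bigl[h^2\,P(\chi^2)\bigr]\le128\,\eta M^2\delta .
\]
Pointwise, $h^4\le2h^2|h|$ and $|h|\le P|\chi|\le M^{-2}+M^2P(\chi^2)$. Therefore
\[
t\,\E h^4\le2M^{-2}\,t/r+256\,\eta M^4\,t\delta\le3M^{-4},
\]
and consequently
\[
\E\Lambda_1^4\le t\,\E h^4+3(t\,\E h^2)^2\le6M^{-4}.
\]
By H\"older's inequality and $\kappa\ge M^{-3}/4$,
\[
\E\bigl[\psi\,|\Lambda_1+\Lambda_2|\bigr]\le\kappa^{3/4}(6M^{-4})^{1/4}+\kappa^{1/2}M^{-2}
\le\kappa\bigl((24/M)^{1/4}+(4/M)^{1/2}\bigr).
\]
Choosing $M$ large in terms of $\epsilon$ gives both cases.
\end{proof}

\begin{theorem}[Matching lower bound]\label{thm:tight}
Assume SSEH, and suppose $\rho(B,\beta)>1$. On models satisfying Assumption~\ref{ass:spill}, achieving any constant factor below $\rho(B,\beta)$ is NP-hard.
\end{theorem}

\begin{proof}
Fix a large integer $L$, and take an instance $\Pi$ of Lemma~\ref{lem:sampler} with $\epsilon=L^{-2}$. If $B>1$, also build the amplifier of Lemma~\ref{lem:amp}, with the same $\epsilon$, for the NP statement that $\Pi$ is a Yes instance. Let $N$ be a polynomially bounded multiple of $\kappa|\mathcal I||\mathcal J|$ that is positive and at least the number of amplifier variables. Put $k=\lceil(L+2)N/\beta\rceil$, so that
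\[
\ell\ge(L+2)N,\qquad k\le(L+3)N/\beta .
\]

\emph{The model.} The first layer represents the columns. If $B\le1$, take one root $U$ for each column. If $B>1$, take $L^2N$ manipulable variables $U$, divided equally among the columns, each with $\nu(U)=R/B$. In both cases let $\phi_j\in[-1,1]$ be the average of the variables that belong to column $j$.

The second layer has $LN/\kappa$ manipulable variables $Z$, divided equally among the rows. A variable in row $i$ has $\nu(Z)=B(\Pi\phi)_i$. Assumption~\ref{ass:spill} holds in both cases. The response is
\begin{equation}\label{eq:hardf}
f=B\bar\phi+\frac1k\sum_Z\bigl(Z-\nu(Z)\bigr).
\end{equation}

\emph{Yes case.} With at most $2N$ interventions, we can make $\phi=-1$ on $J$ and $\phi=1$ elsewhere. For $B\le1$, set the roots directly. For $B>1$, make $R=B$, and set to $-1$ the at most $\epsilon L^2N=N$ variables that belong to $J$. Then set to $1$ the $LN$ variables that belong to $I$. The average of $\Pi\phi$ over $I$ is at most $-(1-2\epsilon)$, so
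\[
f_\ell^\star\ge B(1-2\epsilon)+\frac{\beta L}{L+3}\bigl(1+B(1-2\epsilon)\bigr).
\]
This bound tends to $B+\beta(1+B)$ as $L\to\infty$.

\emph{No case.} Consider any query on at most $k$ variables. Let $\psi_i$ be the fraction of the variables in row $i$ that it sets. Then $\max\{\kappa,\E\psi\}\le k\kappa/(LN)$, and \eqref{eq:no} gives
\begin{equation}\label{eq:dev}
\sum_{Z\text{ intervened}}\bigl|\nu(Z)-B\bar\phi\bigr|\le B\epsilon k .
\end{equation}
If the query sets $\vartheta k$ of the variables $Z$, where $0\le\vartheta\le1$, it follows that
\[
f\le B\bar\phi+\vartheta(1-B\bar\phi)+B\epsilon\le\max\{1,B\bar\phi\}+B\epsilon .
\]
For $B\le1$ we have $B\bar\phi\le1$. For $B>1$, all but at most $k$ of the variables $U$ equal $R/B$, so
\[
B\bar\phi\le R+\frac{2Bk}{L^2N}\le1+\epsilon+\frac{2B(L+3)}{\beta L^2}.
\]
Thus $f_k^\star\le1+O(1/L)$. For large $L$, evaluating the output of an algorithm with a factor below $\rho(B,\beta)$ distinguishes the two cases.
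\end{proof}

\begin{proposition}[One-sided ranges]\label{prop:oneside}
Assume SSEH and let $\beta=1$. If every range is $[-1,0]$ instead of $[-1,1]$, then achieving any constant factor is NP-hard, for every spillover bound $B>0$.
\end{proposition}

\begin{proof}
In the preceding construction, omit the amplifier, use $L^2N$ roots $U$ divided equally among the columns, and delete the term $B\bar\phi$ from \eqref{eq:hardf}. In the Yes case, set the variables of $J$ to $-1$ and those of $I$ to $0$. This gives $f\ge B(1-\epsilon)L/(L+2)$. In the No case, $|\bar\phi|\le k/(L^2N)$, and each intervened $Z$ contributes at most $|\nu(Z)|/k$. By \eqref{eq:dev}, $f_k^\star\le B(L+2)/L^2+B\epsilon$. The ratio of the two bounds is unbounded in $L$.
\end{proof}

\subsection{Summary of the guarantees}

Table~\ref{tab:summary} collects the results. For $\beta=1$, Theorems~\ref{thm:sweep}, \ref{thm:soft} and \ref{thm:tight}, together with \eqref{eq:F}, answer the opening question.

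\begin{corollary}[The price of a polynomial exploration set]
Under Assumptions~\ref{ass:range} and \ref{ass:spill}, an exploration set with $\epsilon_{\cE}\le c\,f_k^\star$ can be built in polynomial time for every constant $c>2B/(2B+1)$. The value $c=2B/(2B+1)$ is also attainable when $B\ge1$. Under SSEH, the task is NP-hard for every constant $0\le c<2B/(2B+1)$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Approximation factors. For $B<1$, the capped factors are approached arbitrarily closely.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Problem & Achievable factor & Optimal assuming\\
\midrule
No cap & $\max\{1,B\}$ & $\mathrm P\ne\mathrm{NP}$\\
Cap $k$ & $2B+1$ & SSEH and $\mathrm P\ne\mathrm{NP}$\\
Cap $k$ against cap $\beta k$ & $\max\{1,B+\beta(1+B)\}$ & SSEH and $\mathrm P\ne\mathrm{NP}$\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds hold when the coefficients are known exactly. Additional data or a better surrogate therefore cannot remove them.

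\section{Algorithm}\label{sec:alg}

Now suppose that only a causal order of the manipulable variables is known, together with a bound $H\ge f_k^\star$. Evaluating a query returns $f(z)$ plus independent centered Gaussian noise of variance at most $\sigma^2$, where $\sigma>0$.

\subsection{Connection to the theory}

If all members of $S$ come after $j$, then \eqref{eq:F} gives
\[
u_j^S=\E[Y\mid do(V_j=1,\ V_S=0)].
\]
Each test in a sweep is thus an experiment that respects the cap. Algorithm~\ref{alg:sweep} carries out the sweeps in this way. For an accuracy $\epsilon>0$ and a failure probability $\delta\in(0,1)$, it uses
\[
\zeta=\frac{\epsilon}{3k},\qquad
n_{\rm sw}=2+\bigl\lceil\log_2(2+H/\zeta)\bigr\rceil,\qquad
n_{\rm rep}=\Bigl\lceil\frac{2\sigma^2}{\zeta^2}\ln\frac{2mn_{\rm sw}}{\delta}\Bigr\rceil .
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{:}{}
\Fn{\textsc{Sweep}$(\lambda)$}{
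$S\leftarrow\emptyset$\;
\For{$j=m,\dots,1$, stopping when $|S|=k$}{
$\widehat u_j\leftarrow$ average of $n_{\rm rep}$ new evaluations of $do(V_j=1,V_S=0)$\;
\lIf{$|\widehat u_j|\ge\lambda$}{add $j$ to $S$ with $x_j=\sgn\widehat u_j$}
}
\Return the query $(S,x)$ and its score $\sum_{j\in S}|\widehat u_j|$\;
}
Run and store sweeps at $\lambda^-=0$ and $\lambda^+=H+2\zeta$\;
\While{$\lambda^+-\lambda^->\zeta$}{
Run a sweep at $(\lambda^-+\lambda^+)/2$\;
If it is full, replace $\lambda^-$ and its stored sweep; otherwise replace $\lambda^+$ and its stored sweep\;
}
\Return the stored query $\widehat z$ with the larger score\;
\caption{Backward sweeps from target evaluations}
\label{alg:sweep}
\end{algorithm}

\subsection{Soundness}

\begin{proposition}\label{prop:noisy}
Suppose some query attaining $f_k^\star$ has spillover at most $B$, where $B\ge1$. With probability at least $1-\delta$, Algorithm~\ref{alg:sweep} returns a query with
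\[
f(\widehat z)\ge\frac{f_k^\star}{2B+1}-\epsilon .
\]
\end{proposition}

\begin{proof}
The algorithm forms at most $mn_{\rm sw}$ estimates. By the Gaussian tail bound, applied conditionally on the past, all of them are accurate to within $\zeta$ with probability at least $1-\delta$. Assume this event.

Every tested response has absolute value at most $H$, so the initial upper sweep is empty. At termination, the stored lower sweep is therefore full, and the stored upper sweep, with set $S^+$, is not. Let $\widehat F$ be the larger score. Then $k\lambda^-\le\widehat F$, and hence
\[
F(S^+)\le\widehat F+k\zeta,\qquad
k\max_{j\notin S^+}|u_j^{S^+}|\le k(\lambda^++\zeta)\le\widehat F+2k\zeta .
\]
Inequality \eqref{eq:cert} gives $f_k^\star\le(2B+1)(\widehat F+2k\zeta)$. By \eqref{eq:F}, $f(\widehat z)\ge\widehat F-k\zeta$. Combining these bounds proves the claim.
\end{proof}

\subsection{Complexity analysis}

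The algorithm uses at most $mn_{\rm sw}n_{\rm rep}=\widetilde O\bigl(m(1+k^2\sigma^2/\epsilon^2)\bigr)$ evaluations. This is nearly linear in $m$, although $(A,b)$ can have order $m^2$ free entries. When the coefficients are known, one sweep takes $O(m+\mathrm{nnz}(A))$ arithmetic operations, where $\mathrm{nnz}$ counts nonzero entries. The returned set can be added to any exploration set, since enlarging $\cE$ never increases $\epsilon_{\cE}$.

\section{Worked Examples}\label{sec:examples}

We report no simulations. The two examples below are exact calculations with $B=1$ and $k\ge4$.

\noindent\textbf{Greedy selection fails.}
Take roots $D_1,\dots,D_k,X$, followed by variables $Z_1,\dots,Z_k$ with $\nu(Z_i)=X$. Let
\[
f=\sum_iZ_i-(k-2)X+\frac1k\sum_iD_i .
\]
A set containing $X$, exactly $a$ of the $Z_i$, and exactly $d$ of the $D_i$ has value $|2-a|+a+d/k$. Greedy selection starts with $X$, whose value is $2$. From then on, any one $Z_i$ adds nothing, although three together would add $2$. So the submodularity ratio is zero, and greedy selection spends its remaining budget on the $D_i$. It ends below $3$, while $f_k^\star=2k-4$. The sweeps return $\{Z_1,\dots,Z_k\}$ and $\{X\}$, and the first of these has value $k$.

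\noindent\textbf{Where the factor three comes from.}
Take roots $X,U$, then $Z_1',\dots,Z_k'$ with $\nu(Z_i')=U$, and then $Z_1,\dots,Z_k$ with $\nu(Z_i)=X$. Let
\[
f=\sum_iZ_i+\sum_i(Z_i'-U).
\]
The sweeps return $\{Z_1,\dots,Z_k\}$ and $\{X\}$, each of value $k$. Setting $X=1$, $U=-1$, and $k-2$ of the $Z_i'$ to $1$ gives $3k-4$. About one third of this comes from $X$, and one third from setting the $Z_i'$. The last third comes from $U$, which has no effect on its own but doubles the effect of every intervened $Z_i'$. Here $U$ is easy to spot. The proof of Theorem~\ref{thm:tight} replaces it by a group of variables that is hard to find.

\section{Conclusion}

For linear causal models with centered ranges, we determined how much of the best capped intervention an efficiently built exploration set can retain. Backward sweeps attain or approach a $1/(2B+1)$ share, and under SSEH no polynomial-time method guarantees more unless $\mathrm P=\mathrm{NP}$. Without that hypothesis, our results place the optimal factor between $B+1$ and $2B+1$. Closing this gap, and finding nonlinear mechanisms that admit a bound like \eqref{eq:cert}, remain open.

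\end{document}
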